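# Redistributing a Constant Share of the Gains from Diffusion on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-profit owner allocates one item in a social network, of which she knows only her neighbours. The *gains from diffusion* are the expected amount by which the highest valuation in the network exceeds the highest valuation among these neighbours. Existing redistribution mechanisms guarantee no positive share of these gains. Assuming independent valuations with known, finitely supported distributions, we design a randomized mechanism for unknown trees that leaves the agents the optimal welfare of the neighbours plus a constant share of the gains. The constant is very small, but it depends on neither the tree nor the distributions. The mechanism is Bayesian incentive compatible in both valuations and invitations, is interim individually rational, and never runs a deficit. On general graphs we obtain a constant share with exact budget balance, provided that no neighbour is a cut point, or that there are at least two neighbours and they all have the same distribution.

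## 1 Introduction

A public body that gives away a resource wants it to reach someone who values it highly, and wants the resulting wealth to stay with the participants. The Cavallo mechanism [6] does this for a fixed set of agents by returning most of the revenue of a second-price auction. In a social network, better candidates may take part only if their competitors invite them.

Zhang, Zhao and Chen [20] initiated the study of redistribution in this setting. Their mechanism is at least as efficient as the Cavallo mechanism among the owner's neighbours, but its improvement can be zero however much there is to gain. They observed that a line of two agents already contains the bilateral trade problem of Myerson and Satterthwaite [18]. They asked whether prior knowledge of the valuations permits an efficiency approximation on networks such as trees.

We answer this question for a demanding benchmark. When the neighbours have high valuations, a mechanism can approximate the optimal welfare while ignoring every invitation. We therefore approximate the *increase* in welfare that the invitations make possible, and we count any money kept by the owner as lost. A constant share in this sense implies the same share of the optimal welfare.

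Diffusion auctions were introduced by Li et al. [15], and Gu et al. [12] gave a general method for redistributing their revenue without changing their allocation. Priors have been used to approximate the optimal revenue [14, 22]. For valuations in $[0,1]$, the probabilistic mechanism of Zhang et al. [21] has expected welfare at least half the square of the highest valuation. None of these works guarantees a share of the gains from diffusion.

For bilateral trade, Deng, Mao, Sivan and Wang [9] proved that a constant share of the first-best gains is attainable. The optimal share is now known to be $1/2$ [16], also in much richer markets [3, 4]. These results take the set of traders as given. In a network, every agent on a path can cut it, so whatever she would receive on the shortened network becomes her outside option. There is no bound on the number of such options, and all of them must be honoured without a subsidy.

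Our contributions are as follows. First, we adapt a known obstacle from bilateral trade to show that dominant strategies cannot give a constant share. Second, as our main result, we give a Bayesian mechanism with a constant share on every tree, for independent, finitely supported priors. Its main new ingredients are a rule that leaves few agents on a path with a valuable outside option, and a way to buy out these options even when the available revenue is far smaller than the gains. Third, on arbitrary graphs we obtain a constant share of the gains that do not depend on the best neighbour's invitations, with exact budget balance.

Section 2 gives the model and Section 3 treats dominant strategies. Section 4 presents the mechanism for trees and proves its properties. Section 5 considers graphs, and Section 6 concludes.

## 2 Preliminaries

The network is a finite directed graph containing the owner $o$. An edge from $a$ to $b$ means that $a$ can invite $b$. In a tree, edges point away from $o$. The owner's $k\ge1$ *neighbours* always take part, and the other reachable agents are *outsiders*.

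Each agent $a$ privately knows her valuation $v_a\ge0$ and her outgoing edges. She reports a number $\hat v_a\ge0$ and invites along a subset of these edges. Only agents reached by invitations take part. Utilities are quasi-linear and agents are risk neutral.

Throughout, valuations are independent and have finite supports. Their distributions may differ. The mechanism knows the distribution of each participant, but knows nothing about the network beyond the reports.

**Definition 2.1.** A mechanism is **incentive compatible** (IC) if the following holds for every network, agent $a$, valuation $v_a$, and fixed choice of invitations by the others. When the others report their valuations truthfully, reporting $v_a$ and inviting everyone maximizes the expected utility of $a$. It is **individually rational** (IR) if this maximum is non-negative.

Thus expectations are over the others' valuations and the mechanism's coins. No belief about the network is needed.

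**Definition 2.2.** A mechanism is **non-deficit** (ND) if the payments sum to at least zero for all reports and all coin outcomes. It is **budget-balanced** if they always sum to zero.

**Definition 2.3.** Let $s$ be the highest valuation of a neighbour, and $V$ the highest valuation of an outsider (zero if there is none). The **gains from diffusion** and the **gain** of a mechanism are
$$\Delta=\mathbb E(V-s)^+,\qquad \mathrm{Gain}=\mathbb E[\text{total utility of the agents}]-\mathbb E[s].$$

The Cavallo mechanism among the neighbours has $\mathrm{Gain}\le0$, and every ND mechanism has $\mathrm{Gain}\le\Delta$.

We use the following standard facts [17, 10]. Let $\varphi_a$ be the positive part of the ironed virtual valuation of $a$. Extend it to $[0,\infty)$ by rounding down to the support, with value zero below the support. It is non-decreasing and right-continuous, and $0\le\varphi_a(v)\le v$. For every bounded non-decreasing $x\ge0$,
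$$\mathbb E\Big[v_ax(v_a)-\int_0^{v_a}x\Big]\le\mathbb E[\varphi_a(v_a)x(v_a)].\tag{1}$$
Equality holds if $x$ is a function of $\varphi_a$ that vanishes where $\varphi_a=0$. Applying (1) to a sale at price $t$ to the first willing member of a set $S$ gives, for $0\le p\le t$,
$$(t-p)\Pr\big[\max_{a\in S}v_a\ge t\big]\le\mathbb E\big(\max_{a\in S}\varphi_a(v_a)-p\big)^+.\tag{2}$$

## 3 Dominant Strategy Mechanisms on a Line

Call a mechanism *dominant strategy* if IC and IR hold for every fixed profile of the others' reports, in expectation over its own coins only. Such mechanisms cannot approximate the gains in bilateral trade [5, 2]. We include a direct proof for the network setting.

**Proposition 3.1.** *For every integer $L\ge1$ there are distributions for the line $o\to a\to b$ such that every dominant strategy ND mechanism with $\mathrm{Gain}\ge0$ when $b$ is absent has $\mathrm{Gain}\le3\Delta/L$ on the line.*

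*Proof.* Let $\eta=1/L$. For $p,q\in\{1,\dots,L\}$, let $v_a=p$ with probability proportional to $M^p$, and $v_b=q+\eta$ with probability proportional to $M^{-q}$. Let $x(q,p)$ be the probability that $b$ wins.

When $b$ is absent, ND and $\mathrm{Gain}\ge0$ force $u_a=p$. Hence $u_a\ge p$ on the line. For $q>p$, the incentive constraints between adjacent valuations give
$$u_a-p\ge\sum_{t=p}^{q-1}x(q,t+1),\qquad u_b\ge\sum_{t=p}^{q-1}x(t,p).$$
By ND, $u_a-p+u_b\le(q-p+\eta)x(q,p)$ on every profile. Induction on $q-p$ now yields
$$x(q,p)\ge(1+\eta)^{-(q-p)}\sum_{t=p}^qx(t,t).$$
So $\sum_tx(t,t)\le e$. The $L$ profiles with $q=p$ are equally likely, those with $q<p$ offer no gain, and those with $q>p$ are at least $M$ times less likely. The claim follows for large $M$. ∎

## 4 Offer-based Redistribution Mechanism in Trees

In this section we construct the offer-based redistribution mechanism (ORM) and prove our main result.

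**Theorem 4.1.** *There is an absolute constant $\kappa>0$ such that, for all independent, finitely supported distributions, ORM is IC, IR and ND on trees and has $\mathrm{Gain}\ge\kappa\Delta$ on every tree. It always allocates the item to an agent whose report is at least that of every neighbour.*

A *region* is the subtree rooted at a child of a neighbour. Each region will nominate at most one of its members, who makes an offer for the item. We first describe the offers and then the choice of nominees.

### 4.1 Scores and Offers

Let $Q(t)=\Pr[s\le t]$, and define
$$\Gamma(t)=\mathbb E(t-s)^+=\int_0^tQ,\qquad\Pi(t)=\max_{0\le p\le t}(t-p)Q(p).$$
We have $\Pi\le\Gamma$. Both functions are continuous and unbounded, have the same zeros, and increase strictly where positive.

Let $\pi(t)$ be the least maximizer in $\Pi(t)$, and let $\tau(t)$ be the least $p\ge0$ with $\Gamma(p)=\Gamma(t)/4$. Both are non-decreasing and at most $t$. Since $Q(\pi(t))$ is a subgradient of the convex function $\Pi$,
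$$\Pi(t)=\int_0^tQ(\pi(u))\,du.\tag{3}$$

ORM has three *modes*:

| Mode | $y_a(v)$ | $f$ | $\beta$ |
|---|---|---|---|
| 1 | $\varphi_a(v)$ | $\Gamma$ | $\tau$ |
| 2 | $v$ | $\Pi$ | $\pi$ |
| 3 | $\varphi_a(v)$ | $\Pi$ | $\pi$ |

An outsider with report $v$ has *score* $z_a(v)=f(y_a(v))$ and *offer* $\beta(y_a(v))\le v$. For positive scores, the offer is a non-decreasing function of the score, the same for all agents. Modes 1 and 2 adapt seller pricing and buyer pricing [7, 9] and produce the gain. Mode 3 pays for the invitations.

Let $Z_1^*,Z_2^*,Z_3^*$ be the expected highest score of an outsider in the three modes. For a set $S$ of outsiders, let
$$R(S)=\mathbb E\max_{a\in S}\Pi(\varphi_a(v_a)).$$
This function is monotone and subadditive. Write $R^*=Z_3^*$ for its value on all outsiders. In every mode $z_a\ge\Pi\circ\varphi_a$, so $Z_1^*,Z_2^*\ge R^*$.

**Lemma 4.2.**

*(a) $\Delta\le2(Z_1^*+Z_2^*)$.*

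*(b) If $P>0$ and $P\ge2R(S)$, then $\sum_{a\in S}\Pr[\Pi(v_a)\ge P]\le2R(S)/P$.*

*(c) If $P>0$ and $\Pi(t)\le P$, then in every mode and for every integer $\ell$,*
$$\int_0^t\mathbf 1[f(u)\ge2^\ell]\,Q(\beta(u))\,du\le8\min\{P,P^3/4^\ell\}.$$

*Proof.* (a) This is the quantile argument of [9, 11, 13]. Let $V(q)=\max\{t:\Pr[V\ge t]\ge q\}$. Fix $s$ and let $r=\Pr[V\ge s]$. Since $\int_0^{r/2}(V(2q)-s)\,dq=\frac12\mathbb E_V(V-s)^+$,
$$\tfrac12\mathbb E_V(V-s)^+=\int_0^{r/2}(V(q)-V(2q))\,dq+\int_{r/2}^r(V(q)-s)\,dq.$$
In the first integral $s\le V(2q)$, so its expectation over $s$ is at most $\int_0^1\Pi(V(q))\,dq=Z_2^*$. The second is at most $\frac r2(V(r/2)-s)$, so its expectation is at most $Z_1^*$ by (2).

(b) Take $t$ with $\Pi(t)=P$. Multiply (2), with $p=\pi(t)$, by $Q(p)$. This shows that some $a\in S$ has $v_a\ge t$ with probability $u\le R(S)/P\le1/2$. By independence, the sum is at most $-\ln(1-u)\le2u$.

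(c) In modes 2 and 3 the integral is $(\Pi(t)-2^\ell)^+$ by (3), which suffices.

In mode 1, define $t_n$ by $\Gamma(t_n)=2^n$, and suppose $t_n<t$. On $[t_n,t_{n+1}]$ we have $\tau\le t_{n-1}$. This interval therefore contributes at most $2^n$, and at most $Q(t_{n-1})(t-t_n)$. Since $Q(u)\le P/(t-u)$ for $u<t$,
$$2^{n-1}=\int_{t_{n-1}}^{t_n}Q\le P\ln\frac{t-t_{n-1}}{t-t_n}.$$
Hence $Q(t_{n-1})(t-t_n)\le Pe^{-2^{n-1}/P}\le4P^3/4^n$. Summing $\min\{2^n,4P^3/4^n\}$ over $n\ge\ell$ proves the claim. ∎

If $R(S)=0$, then all scores in $S$ vanish almost surely (in mode 2, by (b)). A region $T$ with $R(T)=0$ nominates nobody and has zero provisional payments. Below we consider only the other regions.

### 4.2 Active Agents

Consider a rooted tree with weights $\omega_a\ge0$ of total at most 1. Let $D_a$ consist of $a$ and her descendants. For $a$ with $\omega_a>0$, form the non-decreasing sequence
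$$\omega_a,\ \omega(D_a),\ \omega(D_{\mathrm{parent}(a)}),\ \dots,\ \omega(D_{\mathrm{root}}),\ 1.$$
A *jump* is a step in which the sequence at least doubles. Let $\Lambda_a$ be the product of the growth factors of the jumps. We call $a$ **active** if $\omega_a\Lambda_a^3\ge1/8$. Agents of weight zero are inactive.

For example, take a line of $n>64$ agents of weight $1/n$. The agent in position $t\ge2$ from the end has $\Lambda=t$, so only about the last $n^{1/3}/2$ agents are inactive.

**Lemma 4.3.** *The active agents carry at least half of the total weight.*

*Proof.* Let $\psi(r)=r$ for $r\le1/2$ and $\psi(r)=r^{-1/2}$ otherwise. If positive numbers $r_1,r_2,\dots$ sum to 1, then $\sum r_n\psi(r_n)\le1$. This is clear if none exceeds $1/2$, and otherwise it follows from $\sqrt r+(1-r)/2\le1$.

Give each step of the sequence, from $W$ to $W'$, the factor $\psi(W/W')$. The product of the factors of $a$ is $(\omega_a\Lambda_a^3)^{-1/2}$. Apply the inequality above at each node, from the leaves up, to the split of its subtree into the node and its children's subtrees. The last step has factor at most $\sqrt2$, so
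$$\sum_{a:\,\omega_a>0}\omega_a(\omega_a\Lambda_a^3)^{-1/2}\le\sqrt2\sum_a\omega_a.$$
Each inactive agent in the left sum contributes more than $2\sqrt2\,\omega_a$. ∎

Now fix a mode and a reported region $T$. For an integer *level* $\ell$, let $w_a^\ell=\Pr[z_a(v_a)\ge2^\ell]$. Level $\ell$ is **open** for a set $S$ if
$$R(S)\le4\cdot2^\ell\quad\text{and}\quad w^{\ell+1}(S)\le1.$$
For an integer $i\ge0$, the pair $(\ell,i)$ is open for $S$ if in addition $w^\ell(S)\le2^i$. The weights belonging to this pair are $\omega=2^{-i}w^\ell$. We use three parameters, each non-decreasing in the set $T$:

- $\lambda$ is the lowest level that is open for $T$.
- $\mu\le\lambda$ is the lowest level with $R(T)\le8\cdot2^\mu$ and $w^{\mu+1}(T)\le2$.
- $J=\lfloor\log_2R(T)\rfloor$.

A *truncation* by $a$ is a region obtained when $a$ withdraws some, possibly none, of her invitations. Agent $a$ **holds** $(\ell,i)$ if she has a truncation for which the pair is open and in which she is active for its weights.

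The pair is **stale** if $\ell<\mu$ or $w^\ell(T)>2^{i+1}$. By subadditivity, two sets for which a stale pair is open cannot cover $T$.

**Lemma 4.4.** *All holders of a stale pair lie in one set for which the pair is open, and they satisfy $\sum\omega_a^{14/15}\le4$. In particular, the holders with $\omega_a\le\eta$ have total weight at most $4\eta^{1/15}$.*

*Proof.* For each holder $a$, fix a witnessing truncation $T_a\supseteq(T\setminus D_a)\cup\{a\}$. Two holders with disjoint subtrees would give a cover of $T$. So all holders lie on a path $a_1,\dots,a_n$ from the root, where $a_n$ is a holder, and $T_{a_n}$ contains them all. For a holder $a_p$ with $p<n$, the set $T_{a_p}$ avoids $D_{a_{p+1}}$. Otherwise it would contain all of $D_{a_{p+1}}$ and cover $T$ together with $T_{a_n}$.

Let $d_p=\omega(D_{a_p}\setminus D_{a_{p+1}})$ for $p<n$, and $d_n=\omega(D_{a_n}\cap T_{a_n})$. Put $X_p=d_1+\dots+d_p\le1$, with $X_0=0$, $d_0=1/2$ and $X_{-1}=-1/2$. Define
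$$g_q(x)=\max\Big\{1,\frac{2d_q}{x-X_q}\Big\}^{1/5},\qquad\Phi_p(x)=\prod_{q\ge p:\ X_q<x}g_q(x).$$

We claim that $\int_{X_{p-1}}^x\Phi_p\le2(x-X_{p-1})$ for $0\le p\le n$ and $X_{p-1}\le x\le X_n$. We use downward induction on $p$. For $x\le X_p$ the integrand is 1, which also settles $p=n$. Beyond $X_p$ it is $g_p\Phi_{p+1}$, where $g_p$ is non-increasing and $\int_{X_p}^\infty(g_p-1)=d_p/2$. Applying the induction hypothesis to each upper level set of $g_p$ gives
$$\int_{X_{p-1}}^x\Phi_p\le d_p+2\int_{X_p}^xg_p\le2d_p+2(x-X_p),$$
as claimed. Thus $\int_0^{X_n}\Phi_0\le3$.

Consider a holder $a=a_p$. Let $u\in[\omega_a,d_p]$ be the weight of her subtree in $T_a$, and let $x=X_{p-1}+u$. Her sequence in $T_a$ has growth factors $u/\omega_a$, then $1+d_q/(x-X_q)$ for $q=p-1,\dots,1$, and finally $1/x$. A middle factor that is a jump is at most $2d_q/(x-X_q)$. Therefore
$$\omega_a\Lambda_a^{1/5}\le\omega_a^{4/5}u^{1/5}\Phi_0(x)\le u\,\Phi_0(x)\le\int_{X_{p-1}}^{X_p}\Phi_0,$$
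because $\Phi_0$ is non-increasing on $(X_{p-1},X_p]$. Activity gives $\Lambda_a\ge\omega_a^{-1/3}/2$. Summing over the holders yields $\sum\omega_a^{14/15}\le3\cdot2^{1/5}<4$. ∎

### 4.3 The Mechanism

A holder of $(\ell,i)$ is entitled to a chance of nomination whenever her score is at least $2^\ell$. Honouring all these entitlements could require too many items. We therefore replace part of the entitlements of heavy holders by money.

Let $K\ge6$ be an absolute constant, to be fixed in Theorem 4.8. Constants hidden in $O(\cdot)$ are absolute and independent of $K$.

If $a$ holds $(\ell,i)$ with $\ell<\mu$, let $m=m_{a\ell i}$ be the largest integer such that
$$m\le J,\qquad|\ell-m|\ge K,\qquad2^{-i}w_a^\ell\ge2^{-(|\ell-m|+i)/4}.$$
Such integers exist because $w_a^\ell>0$. Put
$$P_{a\ell i}=2^{(\ell+m)/2},\qquad B_{a\ell i}=\min\{P_{a\ell i},P_{a\ell i}^3/4^\ell\}=2^{m-|\ell-m|/2}.$$
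Both are non-decreasing in $J$.

Let $\ell_{ai}$ be the lowest $\ell$ for which $a$ holds $(\ell,i)$. Held levels are bounded below, since $4\cdot2^\ell\ge R(\{a\})>0$. Indices $i$ with no held pair are omitted from all sums.

Define the *cutoff* $c_{ai}$ to be zero if $\ell_{ai}\ge\mu$. Otherwise it is the least $v$ with $\Pi(v)\ge P_{a\ell_{ai}i}$ or $z_a(v)\ge2^\mu$. Finally, let
$$e_a(v)=\sum_i2^{-i-1}\,\mathbf 1[z_a(v)\ge2^{\ell_{ai}},\ v\ge c_{ai}]\le1.$$

**Lemma 4.5.** *There is an absolute constant $C\ge1$ such that $\sum_{a\in T}\mathbb E\,e_a(v_a)\le CK$.*

*Proof.* We cover the contributions by four cases.

*Terms with $\ell_{ai}>\mu$.* These contribute at most $w^{\mu+1}(T)\le2$.

*Terms with $\ell_{ai}=\mu$.* The indices $i$ with $w^\mu(T)\le2^{i+1}$ contribute at most 2 in total. For any other $i$ the pair is stale and its weights are at most $2^{-i}$. It contributes at most $4\cdot2^{-i/15}$ by Lemma 4.4.

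*Terms with $\ell_{ai}<\mu$, at scores of at least $2^\mu$.* Every agent involved satisfies $w^\mu((T\setminus D_a)\cup\{a\})\le1$. If two of them have disjoint subtrees, then $w^\mu(T)\le2$. Otherwise this set for the deepest one contains them all. So the contribution is at most 2.

*Terms with $\ell_{ai}=\ell<\mu$, at scores below $2^\mu$.* Here $v\ge c_{ai}$ implies $\Pi(v)\ge P_{a\ell i}$. Fix the stale pair $(\ell,i)$ and let $A=|\ell-J|$. If $A<K$, the pair contributes at most $4\cdot2^{-i/15}$.

Suppose $A\ge K$. The holders with $m<J$ have weights below $2^{-(A+i)/4}$, so they contribute at most $4\cdot2^{-(A+i)/60}$. Those with $m=J$ share the threshold $P=2^{(\ell+J)/2}$. By Lemma 4.4, the set $S$ of holders has
$$R(S)\le4\cdot2^{\min\{\ell,J\}}=4\cdot2^{-A/2}P\le P/2.$$
By Lemma 4.2(b), those with $m=J$ contribute at most $8\cdot2^{-i-A/2}$.

Summing over $\ell$ and $i$ gives $O(K)$. ∎

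Set $\varepsilon=1/(2CK)$. Step 2 below is the rescaling technique of Alaei [1]. Step 6 is the balancing method of d'Aspremont and Gérard-Varet [8], as used in [7]. Step 5 is a Vickrey auction [19] in which a neighbour may resell, in the spirit of [15, 20]. All expectations are computed from the distributions on the reported tree.

> **Offer-based Redistribution Mechanism**
>
> 1. Draw one of the three modes uniformly.
> 2. Scan each region in a fixed order until someone is nominated. Nominate $a$ with probability $\varepsilon e_a(\hat v_a)/r_a$, where $r_a=1-\varepsilon\sum_{b\text{ before }a}\mathbb E\,e_b(v_b)\ge1/2$.
> 3. Choose the nominee with the highest score, breaking ties by a fixed order on the regions' roots. She gets the item if her offer $Y$ is at least every neighbour's report. Otherwise, or if there is no nominee, a neighbour with the highest report gets it.
> 4. Provisionally charge each outsider $\hat v_ax_a(\hat v_a)-U_a(\hat v_a)$, as defined below.
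> 5. For each neighbour $j$, let $Y_j$ be the highest offer of a nominee from her regions, let $\tilde v_j=\max\{\hat v_j,Y_j\}$, and let $\theta_j=\max_{j'\ne j}\tilde v_{j'}$. Empty maxima are zero. Provisionally charge her $\theta_j$ if she gets the item, and $\theta_j-Y$ if one of her descendants does. In all cases, credit her $1/k$ of the expected second highest $\tilde v$ (zero if $k=1$).
> 6. Let $\bar p_a(v)$ be the expected provisional payment of participant $a$ when she reports $v$. Let $a^+$ follow $a$ in a cyclic order of the participants. The actual payment of $a$ is $\bar p_a(\hat v_a)-\bar p_{a^+}(\hat v_{a^+})+\mathbb E\,\bar p_{a^+}(v_{a^+})$.

By induction, the scan reaches $a$ with probability $r_a$. So with report $v$ she is nominated with probability exactly $\varepsilon e_a(v)$. Nominations in different regions are independent, and they do not depend on reports from outside the region.

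It remains to define Step 4. Let $H(z)$ be the probability that a nominee of $T$ with score $z$ is chosen. It is non-decreasing and does not depend on the reports in $T$. Let $h_T$ be the probability that no other region has a nominee with score at least $2^{\lambda(T)}$. Then $H(z)\le h_T$ for $z<2^{\lambda(T)}$. Define
$$x_{ai}(v)=\mathbf 1[z_a(v)\ge2^{\ell_{ai}}]\,H(z_a(v))\,Q(\beta(y_a(v))),$$
$$U_{ai}(v)=\int_0^{\max\{v,c_{ai}\}}x_{ai}\;+\;8h_T\sum_{\substack{\ell_{ai}<\ell<\mu\\a\text{ holds }(\ell,i)}}B_{a\ell i},\tag{4}$$
$$x_a(v)=\varepsilon\sum_i2^{-i-1}x_{ai}(v)\mathbf 1[v\ge c_{ai}],\qquad U_a(v)=\varepsilon\sum_i2^{-i-1}U_{ai}(v).$$
Thus $x_a(v)$ is the probability that $a$ gets the item with report $v$, and $U_a(v)$ is her expected utility when this report is truthful.

### 4.4 Properties of ORM

Suppose $\ell=\ell_{ai}<\mu$. Then $\Pi(c_{ai})\le P_{a\ell i}$, and all scores below the cutoff are less than $2^\lambda$. Since $y_a(v)\le v$ and the integrand in Lemma 4.2(c) is non-decreasing, that lemma gives
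$$\int_0^{c_{ai}}x_{ai}\le8h_TB_{a\ell i},\qquad(v-y_a(v))\,x_{ai}(v)\le8h_TB_{a\ell i}\quad\text{for }v<c_{ai}.\tag{5}$$
For the second bound, restrict the integral to $[y_a(v),v]$.

**Theorem 4.6.** *ORM in trees is individually rational and incentive compatible.*

*Proof.* Step 6 preserves each agent's expected payment for each of her reports (a sole participant pays zero). So we may use the provisional payments.

Consider an outsider $a$. The function $U_a$ is non-negative and convex, with subgradient $x_a$. Hence for any fixed invitations a truthful valuation is optimal, and it gives non-negative utility.

Let $T'$ be a truncation by $a$, and mark its quantities by primes. Every pair that she holds in $T'$ she also holds in $T$. The numbers $J,\mu,\lambda,h$ are at least as large in $T$, and so are the numbers $P$ and $B$ that are defined in $T'$. Fix an index $i$ that occurs in $T'$.

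- If $\ell_{ai}=\ell'_{ai}$, then $x_{ai}=x'_{ai}$ and $c_{ai}\ge c'_{ai}$. Both parts of (4) are at least as large in $T$.
- If $\ell_{ai}<\ell'_{ai}$, then $x_{ai}\ge x'_{ai}$, and the sum in (4) keeps all its old terms. If $c'_{ai}>0$, it also gains the term $\ell=\ell'_{ai}$, which covers $\int_0^{c'_{ai}}x'_{ai}$ by (5).

Thus $U_a\ge U'_a$ at every valuation, and inviting everyone is optimal.

Now consider a neighbour $j$. Fix the mode, the others' valuations and the coins of each region. She cannot affect $\theta_j$. Apart from the credit, any action gives her $v_j-\theta_j$, at most $Y_j-\theta_j$, or zero, where $Y_j$ refers to full invitation. Truthful behaviour gives her $\max\{v_j-\theta_j,Y_j-\theta_j,0\}$. The credit is non-negative and independent of her reported valuation. Withdrawing invitations removes whole regions, which can only lower the credit. ∎

The next lemma shows that the nominees represent their regions well. Let $\alpha=\varepsilon/8$, and let $Z$ be the score of the chosen nominee, or zero if there is none.

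**Lemma 4.7.** *In each mode $n$, we have $\mathbb E Z\ge\alpha Z_n^*/4$ and $\sum_Th_TR(T)\le3R^*/\alpha$.*

*Proof.* We first show that whenever $2^\ell\ge R(T)/4$,
$$\Pr[T\text{ has a nominee with score}\ge2^\ell]\ge\alpha\min\{1,w^\ell(T)\}.\tag{6}$$
If $\ell<\lambda$, then level $\lambda-1$ fails to be open only because $w^\lambda(T)>1$, and (6) follows from the case $\ell=\lambda$.

So let $\ell\ge\lambda$, and take the least $i\ge0$ with $w^\ell(T)\le2^i$. The pair $(\ell,i)$ is open for $T$, and its total weight is at least $\frac12\min\{1,w^\ell(T)\}$. By Lemma 4.3, its holders carry at least half of this weight. No cutoff excludes a score of at least $2^\mu$. So each holder is nominated with score at least $2^\ell$ with probability at least $\varepsilon\omega_a/2$. This proves (6).

By independence of the regions, for $2^\ell\ge R^*/4$ the probability that $Z\ge2^\ell$ is at least $\alpha$ times the probability that some outsider has such a score. For $z\ge0$, the sum $\sum_\ell2^{\ell-1}\mathbf 1[z\ge2^\ell]$ lies in $[z/2,z]$. Therefore
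$$\mathbb EZ\ge\alpha(Z_n^*/2-R^*/4)\ge\alpha Z_n^*/4.$$

For the second claim, a region with $w^\lambda(T)>1$ supplies the chosen nominee with probability at least $\alpha h_T$. These regions thus contribute at most $R^*/\alpha$.

Every remaining region has $R(T)>2^{\lambda+1}$, because $\lambda-1$ is not open. For such a region let $M_T=\max_{a\in T}\Pi(\varphi_a(v_a))$. Let $\xi_T$ equal $M_T\mathbf 1[M_T\ge2^{\lambda(T)}]$ with an independent probability $\alpha$, and zero otherwise. Then $\mathbb E\xi_T\ge\alpha R(T)/2$.

By (6), for every integer $\ell$, the region has a nominee with score at least $2^\ell$ with probability at least $\Pr[\xi_T\ge2^\ell]$. So $h_T$ is at most the probability that all other $\xi_{T'}$ are below $2^{\lambda(T)}$. On that event a non-zero $\xi_T$ is the unique maximum. Hence
$$\sum_Th_T\,\mathbb E\xi_T\le\mathbb E\max_T\xi_T\le R^*,$$
and the remaining regions contribute at most $2R^*/\alpha$. ∎

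Let $\sigma$ be the expected provisional payment of all outsiders minus the expected accepted offer.

**Theorem 4.8.** *For a sufficiently large absolute constant $K$, the payments of ORM in trees always sum to $\sigma$, and $0\le\sigma\le R^*$. In particular, ORM runs no deficit.*

*Proof.* Exactly one neighbour is charged in Step 5, and her $\theta_j$ is the second highest $\tilde v$. In expectation this cancels the credits. So the expected provisional payments sum to $\sigma$, and Step 6 makes this the actual sum for all reports.

For the upper bound, $U_a(v)\ge\int_0^vx_a$. By (1), the contribution of $a$ in any mode is at most $\mathbb E[(\varphi_a-\beta(y_a))x_a]$. Since $(\varphi_a-p)Q(p)\le\Pi(\varphi_a)$ for all $p\ge0$, and at most one nominee is chosen, $\sigma\le R^*$.

For the lower bound, fix a mode, an agent $a\in T$ and an index $i$. Write $v=v_a$, $x=x_{ai}$, $c=c_{ai}$, $p=\beta(y_a(v))$ and $I(v)=\int_0^vx$. Let $L_{ai}=8h_T\sum_\ell B_{a\ell i}$, summed over all $\ell<\mu$ for which $a$ holds $(\ell,i)$. By (5), $U_{ai}(v)\le I(v)\mathbf 1[v\ge c]+L_{ai}$. Apart from the factor $\varepsilon2^{-i-1}$, the contribution of $(a,i)$ is therefore at least
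$$\mathbb E\big[((v-p)x(v)-I(v))\mathbf 1[v\ge c]\big]-L_{ai}.\tag{7}$$

In mode 2, $x(v)=g(v)Q(\pi(v))$ for a non-decreasing $g$. By (3), $I(v)\le g(v)\Pi(v)=(v-p)x(v)$. So (7) is at least $-L_{ai}$.

In modes 1 and 3, equality in (1) gives $\mathbb EI(v)=\mathbb E[(v-\varphi_a(v))x(v)]$. By the second bound in (5), expression (7) is at least
$$\mathbb E\big[(\varphi_a(v)-p)x(v)\mathbf 1[v\ge c]\big]-2L_{ai}.$$
The expectation is non-negative. In mode 3, its weighted sum over all $a$ and $i$ is exactly $\mathbb EZ$, which is at least $\alpha R^*/4$.

It remains to bound the losses. By Lemma 4.4, the holders of a pair $(\ell,i)$ with $\ell<\mu$ have total weight at most 1. So at most $2^{(|\ell-m|+i)/4}$ of them have $m_{a\ell i}=m$. Consequently
$$\sum_{a\in T}\sum_i2^{-i}L_{ai}\le8h_T\sum_{i\ge0}2^{-3i/4}\sum_{m\le J}2^m\sum_{\ell:\,|\ell-m|\ge K}2^{-|\ell-m|/4}=O(2^{-K/4})\,h_TR(T).$$
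Multiply by $\varepsilon$ and sum over the regions. By Lemma 4.7, the loss in each mode is $O(2^{-K/4})R^*$. Averaging over the modes gives
$$\sigma\ge\big(\alpha/12-O(2^{-K/4})\big)R^*.$$
Since $\alpha=1/(16CK)$, this is non-negative for a large absolute $K$. ∎

**Theorem 4.9.** *ORM in trees is at least as efficient as the Cavallo mechanism among the neighbours on every profile, and $\mathrm{Gain}\ge\kappa\Delta$ with $\kappa=\alpha^2/1272$.*

*Proof.* An outsider wins only if $v_a\ge Y\ge s$. Otherwise a best neighbour wins. This proves the first claim.

Put $Y=0$ if there is no nominee. The neighbours' total expected utility, including the credits, is $\mathbb E\max\{s,Y\}=\mathbb Es+\mathbb E\Gamma(Y)$. In mode 1, $\Gamma(Y)=Z/4$. The outsiders' expected utilities are non-negative, so Lemma 4.7 gives
$$\mathrm{Gain}\ge\alpha Z_1^*/48.\tag{8}$$

Given the chosen nominee, the expected increase in welfare over $s$ is $\Gamma(Y)+(v_a-Y)Q(Y)$. In mode 2 the second term equals $Z$. Hence the overall expected increase is at least
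$$\alpha Z_1^*/48+\alpha Z_2^*/12.\tag{9}$$
The owner keeps $\sigma\le R^*\le Z_1^*$, so $\mathrm{Gain}\ge\alpha Z_2^*/12-Z_1^*$. Together with (8) and Lemma 4.2(a), this gives
$$\Delta\le2\Big(\frac{48}\alpha+\frac{12}\alpha\Big(1+\frac{48}\alpha\Big)\Big)\mathrm{Gain}\le\frac{1272}{\alpha^2}\,\mathrm{Gain}.\qquad∎$$

Theorems 4.6, 4.8 and 4.9 prove Theorem 4.1.

## 5 Offer-based Redistribution Mechanism in Graphs

Let a region now be any directed graph whose agents are reachable from an auxiliary root of valuation zero. As in [15, 20], call $c$ an *ancestor* of $a$ if every path from the root to $a$ passes through $c$. This relation forms a tree, on which we define $D_a$ and activity. Each truncation uses its own tree.

**Lemma 5.1.** *Run Steps 1–4 on a single such region, with $H=h_T=1$. Let the offer be accepted when $Y\ge s$, where $s\ge0$ has a known, finitely supported distribution and is independent of the valuations in the region. This procedure is IC and IR for the agents of the region, has $\sigma\ge0$, and increases the expected welfare over $s$ by at least $\kappa\,\mathbb E(V-s)^+$.*

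*Proof.* Section 4 uses only three facts about the shape of a truncation $T'$ by $a$.

1. $T'$ contains $(T\setminus D_a)\cup\{a\}$.
2. Agent $a$ has the same ancestors, in the same order. If $c$ is $a$ or one of these ancestors, then $D'_c=D_c\cap T'$.
3. If $c\in D_a\setminus\{a\}$, then $T'$ contains all of $D_c$ or none of it.

The simple paths to $a$ use none of her outgoing edges, so they are unchanged. A path from the root that avoids an ancestor of $a$ also avoids $a$, and every path that avoids $a$ survives. This proves the first two facts. For the third, a simple path to a member of $D_c$ visits $a$ before $c$, so its part after $c$ survives.

The proofs concerning outsiders therefore apply unchanged. The welfare bound follows from (9) and Lemma 4.2(a). ∎

The argument for the neighbours does not carry over, because the sets reached through their different edges may overlap. We avoid this difficulty by ignoring the invitations of the neighbour who would lose the item.

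Let $j^*$ be a best neighbour, with ties broken uniformly. Let $O_j$ be the set of outsiders reachable without the invitations of $j$, and define
$$\Delta^-=\mathbb E\big(\max_{a\in O_{j^*}}v_a-s\big)^+.$$

**Theorem 5.2.** *For all independent, finitely supported distributions there is a mechanism on arbitrary graphs that is IC, IR and budget-balanced, is at least as efficient as the Cavallo mechanism among the neighbours on every profile, and has $\mathrm{Gain}\ge\kappa\Delta^-$.*

*Proof.* For each neighbour $j$, delete her outgoing edges and merge the owner and the neighbours into one root. Apply Lemma 5.1 to the resulting region $O_j$, using the distribution of $s$ conditional on $j^*=j$. If this event has probability zero, make no offer.

Determine $j^*$ from the reports and use only her procedure. If its offer is at least her report, the nominee wins. Otherwise $j^*$ wins and pays the larger of the offer (zero if there is none) and the other neighbours' highest report.

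Let $S_j$ be the expectation of the total provisional payment times $\mathbf 1[j^*=j]$. It is non-negative because $\sigma\ge0$, and it does not depend on any action of $j$. Credit $S_j$ to each neighbour $j$ and apply Step 6. The payments then always sum to zero.

Each neighbour faces a price and a credit that she cannot affect, so IC and IR hold for her. An outsider faces a fixed mixture of IC and IR procedures, and she cannot affect whether she belongs to $O_j$. The winner's valuation is at least $s$. Finally, the gain equals the increase in welfare, which is at least $\kappa\Delta^-$ by Lemma 5.1. ∎

**Corollary 5.3.** *This mechanism has $\mathrm{Gain}\ge\kappa\Delta$ if no neighbour is a cut point between the owner and an outsider. It has $\mathrm{Gain}\ge\kappa(1-1/k)\Delta$ on every graph if the $k$ neighbours have the same distribution.*

*Proof.* In the first case $\Delta^-=\Delta$. In the second, $j^*$ is uniform and independent of $s$ and the outsiders' valuations. Every outsider is reached by a path containing only one neighbour, so she is missing from at most one $O_j$. ∎

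Lemma 5.1 also extends the constant approximation of [9] to a seller who reaches her buyers through invitations.

**Corollary 5.4.** *Suppose that the owner, whose neighbours are known, has a private valuation $s$ for keeping the item, and that all valuations are independent with known, finitely supported distributions. On arbitrary graphs, there is a mechanism with gains from trade at least $\kappa\,\mathbb E(\max_av_a-s)^+$ that is Bayesian incentive compatible and interim individually rational for everyone, and whose payments, including the owner's, always sum to zero.*

*Proof.* Treat all agents as one region. The owner receives the offer as a take-it-or-leave-it price, and she receives $\sigma$ as a lump sum. Then apply Step 6, including the owner. ∎

## 6 Conclusion

On every tree, known independent and finitely supported priors suffice to leave the agents a constant share of the gains from diffusion, with Bayesian incentives and no deficit. The share does not deteriorate with the depth of the tree or the range of the valuations.

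The result is qualitative. Our constant is far too small for practical use, whereas the optimal share in bilateral trade is $1/2$ [16]. We have also not settled all graphs. The remaining difficulty is a neighbour who usually has the highest valuation among the neighbours, and who controls several overlapping routes to the outsiders. Finally, ORM may leave a surplus with the owner. Our guarantee already subtracts this surplus, but it is open whether it can be made zero on every tree.
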